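\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\NN}{{\mathbb N}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\aS}{{\mathcal S}^{\downarrow}}
\newcommand{\mH}{{\mathcal H}}
\newcommand{\Gin}{{\mathfrak G}}
\newcommand{\mN}{{\mathfrak m}}
\newcommand{\one}{{\bf 1}}

\title[Monotone Bayesian estimators of diversity]{Bayesian estimators of diversity and the majorization order on Gibbs partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a sample of species is made more even, the plug-in estimator of every index of diversity increases. We ask for which priors the Bayesian estimators do the same, and we give the answer for all Gibbs priors. Those of type $\alpha\le 0$ always do. One of type $\alpha\in(0,1)$ does if and only if its density with respect to the Poisson-Dirichlet Process of parameters $(\alpha,0)$ is a geometrically convex function of the $\alpha$-diversity. In that case the posterior laws themselves are ordered by majorization. The Poisson-Dirichlet Processes are the case of equality, and the normalized generalized gamma priors fail. We also prove that one index decides for all the others. If, for the generalized Gini index of some parameter $\kappa>\alpha$, a new species never gives a lower estimate than the second sighting of a singleton, then the estimators of all indexes are monotone. This is false for every $\kappa\le\alpha$ and for the entropy. Finally, a mixture of Poisson-Dirichlet Processes is monotone exactly when its discount parameter is not random.
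\end{abstract}

\maketitle

\noindent{\bf Running title:} Monotone Bayesian estimators of diversity.

\medskip

\noindent{\bf AMS Classification Number:} 60G09, 60E15, 62F15, 94A17

\section{Introduction}
\label{sec1}

The basic requirement on an index of diversity is that it should not decrease when abundance is transferred from a commoner species to a rarer one, see \cite{patil}. Plug-in estimators inherit this property by definition. Bayesian estimators need not, because a transfer in the sample also changes what is believed about the species that have not been seen. Such estimators have been computed for the entropy under the Poisson-Dirichlet Process (PDP) in \cite{archer}, for the generalized Gini indexes under Gibbs priors in \cite{cerquetti}, and for the Gini index under several priors in \cite{bissiri}.

\medskip

Mart\'inez \cite[Section 5.3]{martinez} showed that, under the PDP, the Bayesian estimators of the entropy and of the generalized Gini indexes of integer parameter do respect transfers. So they have the same maxmin properties as the plug-in estimators. The extremes of the entropy had been found in \cite{santibanez}. These proofs are computations with closed formulae, and they leave open whether the property belongs to those indexes or to that prior. We ask: \emph{for which priors do the Bayesian estimators of all indexes of diversity respect transfers, and can this be detected on a single index?}

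\medskip

To state the answer, write $\pi\succeq\pi'$ when the sample $\pi'$ can be reached from $\pi$ by transfers, and let $Z^G(\pi)$ be the posterior mean of $G$ given $\pi$. We call the prior \emph{monotone} if
\begin{equation}
\label{mono}
\pi\succeq\pi'\ \Longrightarrow\ Z^G(\pi)\le Z^G(\pi')\quad\hbox{for every bounded index of diversity }G.
\end{equation}
Our main result is Proposition \ref{main} in Section \ref{sec3}. Every Gibbs prior of type $\alpha\le0$ is monotone. A Gibbs prior of type $\alpha\in(0,1)$ is determined by the law of $L=\lim_n k^n/n^\alpha$, where $k^n$ is the number of species among $n$ individuals. It is monotone if and only if it has a density $h(L)$ with respect to the PDP$(\alpha,0)$ such that
$$
x\mapsto\log h(e^x)\ \hbox{ is convex.}
$$
For the PDP this function is affine. For the normalized generalized gamma priors it is strictly concave. Moreover, monotonicity follows from one inequality for one index: that the Gini estimate is at least as large after finding a new species as after seeing a singleton for the second time. This implication is the main part of the proof. It makes no regularity assumption on the law of $L$.

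\medskip

In Section \ref{sec3.4} we deduce that, under a monotone Gibbs prior, the maxmin properties of \cite{martinez} hold for every index. This includes the R\'enyi entropies, for which no closed formula is needed. In Section \ref{sec4} we prove a converse for the PDP: the Bayesian estimators of all indexes agree on the ranking of two samples exactly when the plug-in estimators do.

\medskip

In \cite{martinez} the entropy and the Gini index behave alike. In Section \ref{sec5.1} we find a difference between them. The generalized Gini index of parameter $\kappa$ detects every non-monotone Gibbs prior of type $\alpha$ if and only if $\kappa>\alpha$, and the entropy does not detect them all. In Section \ref{sec5.2} we show that a hyperprior on the strength of the PDP preserves monotonicity, while any nondegenerate hyperprior on its discount destroys it.

\medskip

Our arguments rest on the description of Gibbs partitions in \cite{gnedin} and on the posterior law of the PDP in \cite{pitman96}. For samples with the same number of species, (\ref{mono}) is essentially the stochastic majorization of Dirichlet laws in \cite{nevius}, so the difficulty lies in the transfers that create a species. Monotone kernels for the order $\succeq$ were studied by Bufetov and Gorin \cite{bufetov}, who treat the removal of a box in the Young graph and comment on Kingman's graph. Removing an individual does not involve the prior, whereas we add individuals, and this does.

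\section{Exchangeable partitions and majorization}
\label{sec2}

\subsection{Samples and indexes of diversity}
\label{sec2.1}

Let $P$ be a probability law on the set $\aS$ of nonincreasing nonnegative sequences with sum $1$, and let $S\sim P$. Given $S$, the species of the individuals are drawn independently with law $S$. We denote by $\pi^n$ the abundances of the $k^n$ species found among the first $n$ individuals, ranked in decreasing order and completed with zeros. By Kingman's theorem $\pi^n/n\to S$ coordinatewise a.s., see \cite[Chapter 2]{pitman06}.

Let $\mN_n$ be the set of values taken by $\pi^n$ with positive probability. For $\pi\in\mN_n$, $k(\pi)$ is its number of classes, $P(\cdot|\pi)$ is the posterior law of $S$, and $Z^G(\pi)=E(G(S)|\pi^n=\pi)$. If $G\in L^p(P)$ with $1\le p<\infty$, then $(Z^G(\pi^n))$ is a martingale converging to $G(S)$ a.s. and in $L^p$, see \cite[Proposition 1]{martinez}.

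\medskip

For a nonincreasing sequence $x$ put $\Sigma_j(x)=x(1)+\dots+x(j)$. If $x$ and $y$ have the same sum, $x\succeq y$ means that $\Sigma_j(x)\ge\Sigma_j(y)$ for all $j$. A \emph{transfer} moves one individual from a class of size $a$ to a class of size $b\le a-2$, where $b=0$ means that a new class is created. By Muirhead's lemma, $\pi\succeq\pi'$ if and only if $\pi'$ is obtained from $\pi$ by a sequence of transfers, see \cite[Chapter 5]{marshall}.

\medskip

An \emph{index of diversity}, or simply an index, is a Borel function $G$ on $\aS$ such that $s\succeq s'$ implies $G(s)\le G(s')$. The remainders $R_j(s)=1-\Sigma_j(s)$ are indexes, and hence so is
$$
\sum_i\min(s(i),c)=\inf_{j\ge0}\,(jc+R_j(s)),\qquad c>0 .
$$
Integrating in $c$ shows that the entropy $\mH(s)=-\sum_i s(i)\log s(i)$, the generalized Gini functions $\Gin^{(\kappa)}(s)=1-\sum_i s(i)^{1+\kappa}$ with $\kappa>0$, and the sums $\sum_i s(i)^\zeta$ with $0<\zeta<1$ are indexes. Therefore so are the R\'enyi entropies. The Gini index is $\Gin=\Gin^{(1)}$.

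\subsection{Gibbs priors}
\label{sec2.2}

Put $(x)_q=\Gamma(x+q)/\Gamma(x)$. The prior $P$ is \emph{Gibbs of type} $\alpha\in(-\infty,1)$ if each partition of $\{1,\dots,n\}$ with class sizes $\pi(1),\dots,\pi(k)$ has probability $V_{n,k}\prod_{i=1}^k(1-\alpha)_{\pi(i)-1}$, for some array $V$. Then
\begin{equation}
\label{rec}
V_{n,k}=(n-k\alpha)V_{n+1,k}+V_{n+1,k+1},
\end{equation}
and given $\pi^n=\pi$ with $k$ classes, the next individual joins class $i\le k$ with probability
\begin{equation}
\label{pred}
r_{n,k}\,(\pi(i)-\alpha),\qquad\hbox{where } r_{n,k}=V_{n+1,k}/V_{n,k}.
\end{equation}
When $\alpha\ge0$ we assume that there are a.s. infinitely many species, so that $\mN_n$ contains all the partitions of the integer $n$.

The PDP$(\alpha,\theta)$, denoted $P^\theta$ when $\alpha$ is fixed, corresponds to
$$
V^\theta_{n,k}=\frac{1}{(\theta+1)_{n-1}}\prod_{i=1}^{k-1}(\theta+i\alpha).
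$$
Here $\theta>-\alpha$ if $\alpha\ge0$, and $\theta\in|\alpha|\NN$ if $\alpha<0$. We use the following result of Gnedin and Pitman \cite[Theorem 12]{gnedin}. For $\alpha\le0$, every Gibbs prior is a mixture over $\theta$ of the laws $P^\theta$. For $0<\alpha<1$, the limit $L=\lim_n k^n/n^\alpha\in(0,\infty)$ exists a.s., and the conditional law given $L$ is the same as under $P^0$.

\medskip

Let $0<\alpha<1$. The $\alpha$-diversity $L$ is a function of $S$. Under $P^0$ it has the continuous positive density $g(\ell)=\alpha^{-1}\ell^{-1-1/\alpha}f(\ell^{-1/\alpha})$, where $f$ is the stable density with Laplace transform $e^{-u^\alpha}$. Also $E^0(L^z)=\Gamma(z+1)/\Gamma(\alpha z+1)$, and $dP^{\alpha z}/dP^0$ is proportional to $L^z$, see \cite[Chapters 3 and 4]{pitman06}. So Bayes' formula gives, for $\pi\in\mN_n$ with $k$ classes and $z\ge0$,
\begin{equation}
\label{mellin}
M_{n,k}(z):=E^0(L^z|\pi^n=\pi)=\frac{(k)_z}{(n)_{\alpha z}} .
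\end{equation}

We also need the local limit theorem
\begin{equation}
\label{llt}
n^\alpha P^0(k^n=k)-g(k/n^\alpha)\to0,
\end{equation}
uniformly for $k/n^\alpha$ in compact subsets of $(0,\infty)$. To see it, sum the probabilities of the partitions with $k$ classes. This gives $P^0(k^n=k)=\frac{n}{\alpha k}\,{\rm Prob}(\xi_1+\dots+\xi_k=n)$, where the $\xi_i$ are i.i.d. with generating function $1-(1-z)^\alpha$. By Gnedenko's theorem \cite[\S50]{gnedenko}, $k^{1/\alpha}{\rm Prob}(\xi_1+\dots+\xi_k=n)-f(n/k^{1/\alpha})\to0$ as $k\to\infty$, uniformly in $n$. This is (\ref{llt}).

\medskip

For a Gibbs prior of type $\alpha\in(0,1)$ we put
$$
v_{n,k}=\frac{V_{n,k}}{V^0_{n,k}}=\frac{P(k^n=k)}{P^0(k^n=k)} .
$$
Since $V^0_{n,k}=\alpha^{k-1}(k-1)!/(n-1)!$, we have $r_{n,k}=v_{n+1,k}/(nv_{n,k})$, and (\ref{rec}) becomes
\begin{equation}
\label{vrec}
v_{n,k}-v_{n+1,k}=\frac{k\alpha}{n}\,(v_{n+1,k+1}-v_{n+1,k}).
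\end{equation}

\section{Characterization of the monotone Gibbs priors}
\label{sec3}

A function $h:(0,\infty)\to(0,\infty)$ is \emph{geometrically convex} if $x\mapsto\log h(e^x)$ is convex on $\RR$.

\begin{proposition}
\label{main}
Let $P$ be a Gibbs prior of type $\alpha\in(0,1)$ and fix a real number $\kappa>\alpha$. The following five properties are equivalent.
\begin{enumerate}
\item[(i)] For every $n$, $r_{n,k}$ is nonincreasing in $k$.
\item[(ii)] Whenever $\pi\succeq\pi'$ in $\mN_n$, there is a coupling of $S\sim P(\cdot|\pi)$ and $S'\sim P(\cdot|\pi')$ such that $S\succeq S'$ a.s.
\item[(iii)] $P$ is monotone, that is, (\ref{mono}) holds.
\item[(iv)] For all large $n$, $Z^{\Gin^{(\kappa)}}(\pi)\le Z^{\Gin^{(\kappa)}}(\pi')$ whenever $\pi'$ is obtained from $\pi\in\mN_n$ by splitting a class of size $2$ into two singletons.
\item[(v)] $dP/dP^0=h(L)$ for a geometrically convex function $h$.
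\end{enumerate}
Every Gibbs prior of type $\alpha\le0$ satisfies {\rm(i)}, {\rm(ii)} and {\rm(iii)}.
\end{proposition}

The two samples in (iv) are two continuations of a sample of size $n-1$: in $\pi$ the last individual repeats a singleton, and in $\pi'$ it belongs to a new species. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. We prove (i)$\Rightarrow$(ii) in Section \ref{sec3.1}, (v)$\Rightarrow$(i) and the case $\alpha\le0$ in Section \ref{sec3.2}, and (iv)$\Rightarrow$(v) in Section \ref{sec3.3}.

\subsection{Coupling of the posterior laws}
\label{sec3.1}

Let $\delta_j$ be the $j$-th unit vector and let $x^\downarrow$ be the decreasing rearrangement of $x$.

\begin{lemma}
\label{rank}
If $\pi\succeq\pi'$ and $i\le j$, then $(\pi+\delta_i)^\downarrow\succeq(\pi'+\delta_j)^\downarrow$.
\end{lemma}

\begin{proof}
Let $j'\le j$ be the first coordinate with $\pi'(j')=\pi'(j)$, so that $(\pi'+\delta_j)^\downarrow=\pi'+\delta_{j'}$. Put $d(m)=\Sigma_m((\pi+\delta_i)^\downarrow)-\Sigma_m(\pi')$. We must show that $d(m)\ge\one(m\ge j')$. Ranking can only increase partial sums, so $d(m)\ge\one(m\ge j)$ for all $m\ge0$. Since $\pi'$ is constant on $\{j',\dots,j\}$, the function $d$ is concave on $\{j'-1,\dots,j\}$. It is nonnegative at $j'-1$ and positive at $j$, so it is positive on $\{j',\dots,j\}$. As it takes integer values, the result follows.
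\end{proof}

\begin{lemma}
\label{coupling}
For a Gibbs prior of any type, {\rm(i)} implies {\rm(ii)}.
\end{lemma}

\begin{proof}
For $\pi\in\mN_n$ with $k$ classes, put
$$
F_\pi(j)=r_{n,k}(\Sigma_j(\pi)-j\alpha)\ \hbox{ for }1\le j\le k,\qquad F_\pi(j)=1\ \hbox{ for }j>k,
$$
and $J(\pi,u)=\min\{j:u\le F_\pi(j)\}$. If $U$ is uniform on $(0,1)$, then by (\ref{pred}) the vector $(\pi+\delta_{J(\pi,U)})^\downarrow$ has the law of $\pi^{n+1}$ given $\pi^n=\pi$.

Let $\pi\succeq\pi'$. Then $k(\pi)\le k(\pi')$, so $r_{n,k(\pi)}\ge r_{n,k(\pi')}$ by (i). It follows that $F_\pi\ge F_{\pi'}$, and hence $J(\pi,U)\le J(\pi',U)$. By Lemma \ref{rank}, the two samples are still ordered after this step.

Now continue both samples with the same sequence of independent uniform variables. They remain ordered at every time $N\ge n$. Divided by $N$, they converge coordinatewise to limits with laws $P(\cdot|\pi)$ and $P(\cdot|\pi')$, and the inequalities between partial sums pass to the limit.
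\end{proof}

\subsection{Monotonicity of the prediction rule}
\label{sec3.2}

\begin{lemma}
\label{suff}
Property {\rm(i)} holds for every mixture over $\theta$ of the laws $P^\theta$ with fixed $\alpha<1$. For $0<\alpha<1$, it holds whenever {\rm(v)} does.
\end{lemma}

\begin{proof}
For a mixture, let $\nu_{n,k}$ be the posterior law of $\theta$ given $k^n=k$. Then $r_{n,k}=\int(n+\theta)^{-1}d\nu_{n,k}$, and $\nu_{n,k+1}$ has a density proportional to $\theta+k\alpha$ with respect to $\nu_{n,k}$. This density increases with $\theta$ and the integrand decreases. So $r_{n,k+1}\le r_{n,k}$ by Chebyshev's covariance inequality.

Now assume (v) and let $k<n$. We have $v_{n,k}=E^0(h(L)|k^n=k)$, a representation of Gibbs weights studied in \cite{ho}. From (\ref{mellin}),
$$
M_{n,k}(z)=\frac{k}{k+z}\,M_{n,k+1}(z),\qquad M_{n+1,k}(z)=\frac{n}{n+\alpha z}\,M_{n,k}(z).
$$
Take independent variables $Y,A,B$, where $Y$ has the $P^0$-law of $\log L$ given $k^n=k+1$, and $A$, $B$ are exponential with rates $k$ and $n/\alpha$. By these identities, $Y-A$, $Y-B$ and $Y-A-B$ have the $P^0$-laws of $\log L$ given $k^n=k$, $k^{n+1}=k+1$ and $k^{n+1}=k$, respectively. So, with $\Phi(x)=E\,h(e^{Y-x})$,
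$$
v_{n,k+1}=\Phi(0),\quad v_{n,k}=E\Phi(A),\quad v_{n+1,k+1}=E\Phi(B),\quad v_{n+1,k}=E\Phi(A+B).
$$
By H\"older's inequality $\Phi$ is log-convex, so $\Phi(A)\Phi(B)\le\Phi(0)\Phi(A+B)$. Taking expectations gives $v_{n,k}v_{n+1,k+1}\le v_{n,k+1}v_{n+1,k}$, that is, $r_{n,k+1}\le r_{n,k}$.
\end{proof}

Together with Lemma \ref{coupling}, this proves Proposition \ref{main} for $\alpha\le0$.

\subsection{From the Gini index to geometric convexity}
\label{sec3.3}

The idea is to use samples with one very large class and of the order of $n^\alpha$ rare ones. Splitting rare classes raises the estimate directly, by an amount of order $n^{\alpha-1-\kappa}$. It also moves the posterior law of $L$, which changes the estimated weight of the large class by an amount of order $n^{-1}$. When $\kappa>\alpha$ the second effect dominates, and its sign is that of the curvature of $\log h(e^x)$.

\medskip

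Let $\gamma$ be the law of $L$ under $P$, and let $m(d\ell)=\gamma(d\ell)/g(\ell)$. This is a nonzero Radon measure on $(0,\infty)$. For an array $(a_{n,k})$ and a function $\varphi$ with compact support in $(0,\infty)$, write
$$
[a_{n,k},\varphi]=n^{-\alpha}\sum_k a_{n,k}\,\varphi(k/n^\alpha).
$$

\begin{lemma}
\label{limits}
For fixed integers $i,j\ge0$, as $n\to\infty$,
\begin{align}
\label{lim1}
[v_{n+i,k+j},\varphi]&\to\int\varphi\,dm &&\hbox{if }\varphi\in C_c(0,\infty),\\
\label{lim2}
[n(v_{n+i,k}-v_{n+i+1,k}),\varphi]&\to-\alpha\int(\ell\varphi(\ell))'\,m(d\ell)&&\hbox{if }\varphi\in C^1_c(0,\infty).
\end{align}
\end{lemma}

\begin{proof}
By (\ref{llt}), $[v_{n,k},\varphi]=E\big((\varphi/g)(k^n/n^\alpha)\big)+o(1)$, and this tends to $E((\varphi/g)(L))=\int\varphi\,dm$. The shifts by $i$ and $j$ do not change the limit, because $\varphi$ is uniformly continuous. This proves (\ref{lim1}).

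Put $\tilde\varphi(\ell)=\ell\varphi(\ell)$. By (\ref{vrec}) and summation by parts, for large $n$ the left side of (\ref{lim2}) equals
$$
-\frac{n\alpha}{n+i}\sum_k v_{n+i+1,k}\Big(\tilde\varphi\Big(\frac{k}{n^\alpha}\Big)-\tilde\varphi\Big(\frac{k-1}{n^\alpha}\Big)\Big).
$$
The last difference is $n^{-\alpha}(\tilde\varphi'(k/n^\alpha)+o(1))$ uniformly in $k$, and it vanishes when $k/n^\alpha$ is outside a fixed compact set. So (\ref{lim2}) follows from (\ref{lim1}).
\end{proof}

\begin{proof}[Proof of {\rm(iv)}$\Rightarrow${\rm(v)}]
Put $q=1+\kappa$ and $Q(\pi)=1-Z^{\Gin^{(\kappa)}}(\pi)=E(\sum_iS(i)^q|\pi^n=\pi)$.

\medskip

\emph{Step 1. The posterior mean.} Condition on $\pi^n=\pi$, with $k$ classes, and let $W$ be the total mass of the unobserved species. By (\ref{pred}), the later individuals who join an observed class choose it according to a P\'olya urn with initial weights $\pi(i)-\alpha$. The rest of the evolution depends on the observed classes only through their number and their total size. Hence the observed species have masses $(1-W)D_i$, where $D$ is Dirichlet$(\pi(1)-\alpha,\dots,\pi(k)-\alpha)$ and is independent of the unobserved masses. The law of the unobserved masses depends only on $(n,k)$, and we write $E_{n,k}$ for the corresponding mean. With $\sum'$ denoting a sum over the unobserved species,
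\begin{equation}
\label{Qform}
Q(\pi)=\frac{\sum_{i=1}^k(\pi(i)-\alpha)_q}{(n-k\alpha)_q}\,E_{n,k}(1-W)^q+u_{n,k},\qquad u_{n,k}=E_{n,k}{\sum}'S(i)^q .
\end{equation}
The probability that the next $j$ individuals all belong to observed classes is
\begin{equation}
\label{mom1}
E_{n,k}(1-W)^j=\frac{(n-k\alpha)_j}{(n)_j}\,\frac{v_{n+j,k}}{v_{n,k}},
\end{equation}
and the probability that they all belong to the same new class is
\begin{equation}
\label{mom2}
E_{n,k}{\sum}'S(i)^j=\frac{k\alpha\,(1-\alpha)_{j-1}}{(n)_j}\,\frac{v_{n+j,k+1}}{v_{n,k}} .
\end{equation}

\medskip

\emph{Step 2. A chain of samples.} Fix $\ell_0>0$ and a compact interval $I\subset(\ell_0,2\ell_0)$. In Steps 2 and 3, $n$ is large, $k/n^\alpha\in I$, and all estimates are uniform in $k$. Put $b_n=\lceil2\ell_0n^\alpha\rceil$. Let $\pi_{n,k}$ consist of one class of size $n-b_n$, of $b_n-k+1$ classes of size $2$, and of $2(k-1)-b_n$ singletons. It has $n$ individuals and $k$ classes, and $\pi_{n,k+1}$ is obtained from it by splitting a class of size $2$. Put $a_n=(n-b_n-\alpha)_q/(n)_q$, which tends to $1$. By (iv),
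\begin{equation}
\label{zeta}
\chi_{n,k}:=n\big(1-Q(\pi_{n,k})/a_n\big)\quad\hbox{is nondecreasing in }k.
\end{equation}

\medskip

\emph{Step 3. Its limit.} We claim that, for every nonnegative $\varphi\in C^1_c(0,\infty)$ supported in $I$,
\begin{equation}
\label{claim}
[\chi_{n,k}v_{n,k},\varphi]\to-q\alpha\int(\ell\varphi(\ell))'\,m(d\ell).
\end{equation}
Let $X=n(1-W)/(n-k\alpha)$, which lies in $[0,2]$. We have
$$
\sum_{i=1}^k(\pi_{n,k}(i)-\alpha)_q=(n-b_n-\alpha)_q\,(1+O(n^{\alpha-q})).
$$
From $(x)_q=x^q\big(1+\frac{q(q-1)}{2x}+O(x^{-2})\big)$ we also get
$$
\frac{(n-k\alpha)^q}{(n-k\alpha)_q}\cdot\frac{(n)_q}{n^q}=1+O(n^{\alpha-2}).
$$
Both errors are $o(1/n)$, the first one because $\kappa>\alpha$. So (\ref{Qform}) gives
$$
Q(\pi_{n,k})/a_n=E_{n,k}X^q+u_{n,k}/a_n+o(1/n).
$$
On $[0,2]$ one has $|x^q-1-q(x-1)|\le C(x-1)^2$, and by (\ref{mom1}), $E_{n,k}X=v_{n+1,k}/v_{n,k}$. Therefore
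\begin{equation}
\label{expand}
\chi_{n,k}v_{n,k}=qn(v_{n,k}-v_{n+1,k})+O\big(nv_{n,k}E_{n,k}(X-1)^2\big)+O(nv_{n,k}u_{n,k})+o(1)v_{n,k}.
\end{equation}
By (\ref{lim2}) the first term yields the right side of (\ref{claim}), and by (\ref{lim1}) the last term is negligible. The two remaining errors are bounded by nonnegative arrays, so it suffices to test those arrays against $\varphi$.

By (\ref{mom1}), $E_{n,k}X^2=(1+O(n^{\alpha-2}))\,v_{n+2,k}/v_{n,k}$. Hence
$$
nv_{n,k}E_{n,k}(X-1)^2=n(v_{n,k}-v_{n+1,k})-n(v_{n+1,k}-v_{n+2,k})+O(n^{\alpha-1})v_{n+2,k}.
$$
Tested against $\varphi$, this tends to $0$, because the limit in (\ref{lim2}) is the same for $i=0$ and $i=1$.

Next put $\kappa'=\min(\kappa,1)>\alpha$. Separating the cases $s\le1/n$ and $s>1/n$ shows that $s^q\le n^{-\kappa'}s+n^{1-\kappa'}s^2$ on $[0,1]$. So, by (\ref{mom2}),
$$
nv_{n,k}u_{n,k}\le Cn^{\alpha-\kappa'}(v_{n+1,k+1}+v_{n+2,k+1}).
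$$
Tested against $\varphi$, this tends to $0$ by (\ref{lim1}). The claim is proved.

\medskip

\emph{Step 4. Convexity.} For $0<\varepsilon<1/8$, let $\rho_\varepsilon$ be the probability density proportional to $(\varepsilon^2-x^2)_+^2$. It is $C^1$ and log-concave. Put
$$
\varphi_x(\ell)=\ell^{-1}\rho_\varepsilon(x-\log\ell),\qquad H_\varepsilon(x)=\int\varphi_x\,dm .
$$
Then $H_\varepsilon$ is $C^1$ and $H_\varepsilon'(x)=-\int(\ell\varphi_x(\ell))'\,m(d\ell)$.

Let $x<y<x+1/4$. Since $1/2<\log2$, the supports of $\varphi_x$ and $\varphi_y$ lie in one interval $I$ as in Step 2. By log-concavity,
$$
T(\ell,\ell'):=\varphi_x(\ell)\varphi_y(\ell')-\varphi_y(\ell)\varphi_x(\ell')\ge0\qquad\hbox{for }\ell<\ell'.
$$
Together with (\ref{zeta}), this gives
\begin{multline*}
[\chi_{n,k}v_{n,k},\varphi_y]\,[v_{n,k},\varphi_x]-[\chi_{n,k}v_{n,k},\varphi_x]\,[v_{n,k},\varphi_y]\\
=n^{-2\alpha}\sum_{k<k'}v_{n,k}v_{n,k'}(\chi_{n,k'}-\chi_{n,k})\,T(k/n^\alpha,k'/n^\alpha)\ge0 .
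\end{multline*}
Letting $n\to\infty$ and using (\ref{lim1}) and (\ref{claim}), we obtain
$$
H'_\varepsilon(y)H_\varepsilon(x)\ge H'_\varepsilon(x)H_\varepsilon(y).
$$
So $\log H_\varepsilon$ is convex on each component of the nonempty open set $\{H_\varepsilon>0\}$. A convex function cannot tend to $-\infty$ at a finite endpoint. Hence this set is $\RR$, and $H_\varepsilon$ is log-convex.

Let $\tilde m$ be the image of $\ell^{-1}m(d\ell)$ under the logarithm. Then $H_\varepsilon=\rho_\varepsilon*\tilde m$ tends to $\tilde m$ in the sense of distributions as $\varepsilon\to0$. For each $c\in\RR$ the function $e^{cx}H_\varepsilon(x)$ is convex, so $e^{cx}\tilde m(dx)$ has a nonnegative second derivative. It follows that $\tilde m$ has a continuous density $H$, and that $e^{cx}H(x)$ is convex for every $c$. Optimizing over $c$ in the midpoint inequality gives
$$
H\Big(\frac{x+y}{2}\Big)^2\le H(x)H(y).
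$$
Since $H$ is not identically zero, it is positive and log-convex. Thus $\gamma(d\ell)=h(\ell)g(\ell)d\ell$, where $h(\ell)=H(\log\ell)$ is geometrically convex. As $P$ and $P^0$ have the same conditional law given $L$, this is (v).
\end{proof}

The proof of Proposition \ref{main} is complete.

\subsection{Consequences of monotonicity}
\label{sec3.4}

\begin{corollary}
\label{cor}
Let $P$ be a monotone Gibbs prior of type $\alpha\in[0,1)$, for instance a PDP, and let $G$ be an integrable index.
\begin{enumerate}
\item[(a)] On $\mN_n$, $Z^G$ attains its minimum at $(n)$ and its maximum at $(1,\dots,1)$. Among the samples with $k$ classes, it attains its minimum at $(n-k+1,1,\dots,1)$, and its maximum when the class sizes differ by at most one.
\item[(b)] Given $\pi^n=\pi$, the next estimate $Z^G((\pi+\delta_j)^\downarrow)$ is nondecreasing in $j\in\{1,\dots,k(\pi)+1\}$. The discovery of a species never lowers the estimate, and an individual from a largest class never raises it.
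\item[(c)] Any two square integrable indexes have nonnegative covariance under every posterior law.
\end{enumerate}
Statement {\rm(a)} also holds for the posterior quantiles of any index.
\end{corollary}

\begin{proof}
By property (ii), the inequality in (\ref{mono}) holds for integrable indexes and for quantiles. The samples listed in (a) are the greatest and the least elements of the sets in question for $\succeq$. In (b), the monotonicity comes from Lemma \ref{rank} with $\pi'=\pi$. The last assertion follows because $Z^G(\pi)$ is an average of these values, by the martingale property.

For (c) we use an idea of Harris \cite{harris}. By (b), the increments of the martingales $Z^G(\pi^n)$ and $Z^{G'}(\pi^n)$ are, given the past, nondecreasing functions of the same variable $j$. By Chebyshev's inequality their conditional covariance is nonnegative. Since both martingales converge in $L^2$, the posterior covariance at time $n$ is the conditional mean of the sum of these covariances over the times $N\ge n$.
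\end{proof}

\begin{remark}
\label{examples}
The PDP$(\alpha,\theta)$ has $h(\ell)\propto\ell^{\theta/\alpha}$, so these are exactly the priors for which $\log h(e^x)$ is affine. There are monotone priors that are not mixtures of them, such as the one with $h(\ell)\propto\max(1,\ell)$.

On the other hand, a bounded convex function on $\RR$ is constant, and a convex function bounded above is too. So no bounded nonconstant $h$ gives a monotone prior. This excludes the normalized generalized gamma priors, for which $h(\ell)\propto\exp(-b\ell^{-1/\alpha})$ with $b>0$, and in particular the normalized inverse Gaussian prior (see \cite{deblasi} for these priors). Under each of them there are arbitrarily large samples after which a new species gives a strictly lower Gini estimate than a repeated singleton. The same holds whenever the law of $L$ has a singular part or does not have full support.
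\end{remark}

\section{Poisson-Dirichlet Process}
\label{sec4}

In this section $0\le\alpha<1$ and $\theta>-\alpha$.

\subsection{Bayesian posterior means}
\label{sec4.1}

Let $\pi\in\mN_n$ have $k$ classes and put $\theta'=\theta+k\alpha$. By \cite[Corollary 20]{pitman96}, $P^\theta(\cdot|\pi)$ is the law of
\begin{equation}
\label{post}
(p_1,\dots,p_k,p_0\tilde S)^\downarrow,
\end{equation}
where $(p_1,\dots,p_k,p_0)$ is Dirichlet$(\pi(1)-\alpha,\dots,\pi(k)-\alpha,\theta')$ and $\tilde S$ is an independent PDP$(\alpha,\theta')$. The size-biased picks of $\tilde S$ remove successive proportions $B_1,B_2,\dots$ of the remaining mass, which are independent with $B_i\sim{\rm Beta}(1-\alpha,\theta'+i\alpha)$.

Write $Z^G_\theta$ for the Bayesian estimator under $P^\theta$, and $\psi$ for the digamma function. From (\ref{post}) one gets the known formulae (see \cite{archer,cerquetti,martinez}), with $q=1+\kappa$:
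\begin{align}
\label{Zgini}
Z^{\Gin^{(\kappa)}}_\theta(\pi)&=1-\frac{\sum_{i=1}^k(\pi(i)-\alpha)_q+(\theta+k\alpha)(1-\alpha)_\kappa}{(\theta+n)_q},\\
\label{Zent}
Z^{\mH}_\theta(\pi)&=\psi(\theta+n+1)-\psi(1-\alpha)-\sum_{i=1}^k\frac{\pi(i)-\alpha}{\theta+n}\big(\psi(\pi(i)+1-\alpha)-\psi(1-\alpha)\big).
\end{align}
If $\alpha>0$ and $dP/dP^0$ is proportional to a finite sum $\sum_zc_zL^z$, with coefficients of any sign, then (\ref{mellin}) gives
\begin{equation}
\label{signed}
Z^G(\pi)=\frac{\sum_zc_zM_{n,k}(z)\,Z^G_{\alpha z}(\pi)}{\sum_zc_zM_{n,k}(z)} .
\end{equation}
This gives explicit failures of monotonicity. For $\alpha=1/2$ and $h(\ell)\propto(\ell^2-3)^2$, the Gini estimate is $0.2072\ldots$ at the sample $(18,2)$, and only $0.2016\ldots$ at the more diverse sample $(18,1,1)$.

\subsection{Ranking of samples by the Bayesian and the plug-in estimators}
\label{sec4.2}

\begin{proposition}
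\label{embed}
For $\pi,\pi'\in\mN_n$ the following are equivalent:
\begin{enumerate}
\item[(a)] $G(\pi/n)\le G(\pi'/n)$ for every bounded index $G$;
\item[(b)] $\pi\succeq\pi'$;
\item[(c)] $Z^G_\theta(\pi)\le Z^G_\theta(\pi')$ for every bounded index $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
The indexes $R_j$ show that (a) and (b) are equivalent, and Proposition \ref{main} shows that (b) implies (c). Suppose that (b) fails, and let $j$ be the first integer with $\Sigma_j(\pi)<\Sigma_j(\pi')$. Then $j\le k(\pi')$ and $j<k:=k(\pi)$. Put $\beta=\theta+j\alpha+n-\Sigma_j(\pi')>0$. Given $\pi'$, the mass outside the first $j$ observed classes is Beta$(\beta,\Sigma_j(\pi')-j\alpha)$, and it is at least $R_j(S)$. So, for some $c>0$ and all small $\varepsilon$,
\begin{equation}
\label{lower}
P^\theta(R_j\le\varepsilon\,|\,\pi')\ge c\,\varepsilon^\beta .
\end{equation}

Now use (\ref{post}) for $\pi$. We first show that $E\,R_j(\tilde S)^{-t}<\infty$ for $0<t<\theta'$. Condition on $\tilde S$ and make size-biased picks. As long as the unpicked part of the $j$ largest masses is at least $R_j(\tilde S)$, the next pick is one of them with probability at least $1/2$. Hence, with probability at least $2^{-j}$, the mass $\prod_{i\le j}(1-B_i)$ left after $j$ picks is at most $2R_j(\tilde S)$. Therefore
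$$
E\,R_j(\tilde S)^{-t}\le2^{j+t}\prod_{i\le j}E(1-B_i)^{-t}<\infty .
$$

On the event $\{R_j(S)\le\varepsilon\}$ we have $p_0R_j(\tilde S)\le\varepsilon$, and there is a set $A\subset\{1,\dots,k\}$ with $k-j$ elements such that $p_A:=\sum_{i\in A}p_i\le\varepsilon$. The Dirichlet parameter of $p_A$ is $a_A=\sum_{i\in A}(\pi(i)-\alpha)>0$, and
$$
a_A+\theta'\ge n-\Sigma_j(\pi)+\theta+j\alpha\ge\beta+1 .
$$
Choose $t_1\in(0,a_A)$ and $t_2\in(0,\theta')$ with $t_1+t_2=\beta+1/2$. By Markov's inequality, the event corresponding to $A$ has probability at most
$$
\varepsilon^{\beta+1/2}\,E(p_A^{-t_1}p_0^{-t_2})\,E\,R_j(\tilde S)^{-t_2},
$$
and both means are finite. Summing over $A$ gives $P^\theta(R_j\le\varepsilon\,|\,\pi)=O(\varepsilon^{\beta+1/2})$. In view of (\ref{lower}), the index $\one(R_j>\varepsilon)$ violates (c) for small $\varepsilon$.
\end{proof}

\section{The entropy and the Gini indexes as tests of monotonicity}
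\label{sec5}

\subsection{Sharpness of the condition $\kappa>\alpha$}
\label{sec5.1}

\begin{proposition}
\label{sharp}
Let $0<\alpha<1$, and let $G$ be the entropy, or $\Gin^{(\kappa)}$ with $0<\kappa\le\alpha$. For all small $\varepsilon>0$, the Gibbs prior of type $\alpha$ with $h(\ell)\propto1-\varepsilon\ell+\ell^2$ is not monotone, and yet $Z^G(\pi)<Z^G(\pi')$ for all $n$ and all distinct $\pi\succeq\pi'$ in $\mN_n$.
\end{proposition}

\begin{proof}
Let $\varepsilon<1$, so that $h>0$. The function $\log h(e^x)$ is bounded and strictly decreasing near $-\infty$, so it is not convex. By Proposition \ref{main} the prior is not monotone.

For the entropy set $\kappa=0$. We drop the superscript $G$. The constants $c,C>0$ depend only on $\alpha$ and $\kappa$. It suffices to treat one transfer $\pi\to\pi'$, from a class of size $a$ to a class of size $b\le a-2$. Put $k=k(\pi)$ and $k'=k(\pi')=k+\one(b=0)$.

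We need two facts about the PDP. The first concerns the effect of the transfer. The identities $(x+1)_q-(x)_q=q(x+1)_\kappa$ and $x\psi(x+1)-(x-1)\psi(x)=\psi(x)+1$, applied to (\ref{Zgini}) and (\ref{Zent}), give
$$
\Delta_\theta:=Z_\theta(\pi')-Z_\theta(\pi)=\frac{d}{(\theta+n)_{1+\kappa}} .
$$
Here $d=q\big((a-\alpha)_\kappa-(b+1-\alpha)_\kappa\big)$ if $\kappa>0$, and $d=\psi(a-\alpha)-\psi(b+1-\alpha)$ if $\kappa=0$. These expressions also hold when $b=0$. Hence
\begin{equation}
\label{gain}
0<\Delta_{2\alpha}\le\Delta_0,\qquad\Delta_\alpha\le C\Delta_{2\alpha},\qquad\Delta_{2\alpha}\ge c\,n^{-1-\kappa}\ \hbox{ if }b=0 .
\end{equation}

The second fact is that, for $0\le\theta\le2\alpha$,
\begin{equation}
\label{dtheta}
0\le\partial_\theta Z_\theta(\pi)\le Ce_n,
\end{equation}
where $e_n=1/n$ if $\kappa>0$ and $e_n=\log(n+1)/n$ if $\kappa=0$. For the entropy this is read from (\ref{Zent}). For $\kappa>0$, the numerator $N$ in (\ref{Zgini}) is at least $(\theta+n)(1-\alpha)_\kappa$, and
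$$
\partial_\theta Z_\theta=(1-Z_\theta)\Big(\psi(\theta+n+q)-\psi(\theta+n)-\frac{(1-\alpha)_\kappa}{N}\Big).
$$
So (\ref{dtheta}) follows from $1/(\theta+n)\le\psi(\theta+n+q)-\psi(\theta+n)\le C/n$.

Put $x_k=M_{n,k}(1)=k/(n)_\alpha$ and $y_k=M_{n,k}(2)=k(k+1)/(n)_{2\alpha}$. By (\ref{signed}), on samples with $k$ classes,
$$
Z=\bar Z+\eta_k(\bar Z-Z_\alpha),\quad\hbox{where}\quad\bar Z=\frac{Z_0+y_kZ_{2\alpha}}{1+y_k},\quad\eta_k=\frac{\varepsilon t_k}{1-\varepsilon t_k},\quad t_k=\frac{x_k}{1+y_k}.
$$
Jensen's inequality gives $y_k\ge x_k^2$, so $t_k\le1/2$ and $0\le\eta_k\le\varepsilon$. Since $y_{k+1}/y_k=(k+2)/k$, the ratio $t_{k+1}/t_k$ lies between $(k+1)/(k+2)$ and $(k+1)/k$. Hence $|t_{k+1}-t_k|\le t_k/k\le1/(n)_\alpha$, and
$$
|\eta_{k+1}-\eta_k|\le C\varepsilon n^{-\alpha}.
$$
From $y_{k'}\ge y_k$, (\ref{gain}) and (\ref{dtheta}), we have $\bar Z(\pi')-\bar Z(\pi)\ge\Delta_{2\alpha}$ and $|\bar Z(\pi)-Z_\alpha(\pi)|\le Ce_n$. Therefore
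\begin{align*}
Z(\pi')-Z(\pi)&=(1+\eta_{k'})\big(\bar Z(\pi')-\bar Z(\pi)\big)-\eta_{k'}\Delta_\alpha+(\eta_{k'}-\eta_k)\big(\bar Z(\pi)-Z_\alpha(\pi)\big)\\
&\ge(1-C\varepsilon)\Delta_{2\alpha}-C\varepsilon\,n^{-\alpha}e_n\,\one(b=0).
\end{align*}
For the indexes considered, $n^{-\alpha}e_n\le Cn^{-1-\kappa}$. So by (\ref{gain}) the last expression is at least $(1-C\varepsilon)\Delta_{2\alpha}$, with a larger constant $C$. This is positive for small $\varepsilon$, uniformly over all transfers.
\end{proof}

In particular, there are priors under which the Bayesian entropy estimator has all the properties in Corollary \ref{cor}(a) and (b), while the Bayesian Gini estimator violates (iv) for arbitrarily large samples. The reverse cannot happen for a Gibbs prior with integrable entropy.

\subsection{On random discounts and the R\'enyi entropy}
\label{sec5.2}

The entropy estimator of \cite{archer} uses a hyperprior on both parameters of the PDP. The two parameters act differently on monotonicity.

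\begin{proposition}
\label{discount}
Let $P$ be the mixture of the laws PDP$(\alpha,\theta)$ under any probability law on $\{0\le\alpha<1,\ \theta>-\alpha\}$. Then $P$ is monotone if and only if $\alpha$ is a.s. constant. Otherwise (\ref{mono}) already fails for the samples $(3,1)\succeq(2,2)$.
\end{proposition}

\begin{proof}
If $\alpha$ is constant, apply Lemmas \ref{suff} and \ref{coupling}. For the converse, let
$$
G(s)=\inf\Big\{\zeta\in(0,1]:\sum_is(i)^\zeta<\infty\Big\}
$$
be the order at which the R\'enyi entropy becomes finite. By Section \ref{sec2.1} it is a bounded index. Under the PDP$(\alpha,\theta)$ it equals $\alpha$ a.s. Indeed, for $\alpha>0$ the sequence $iS(i)^\alpha$ has a positive finite limit \cite[Chapter 3]{pitman06}, and for $\alpha=0$ the sum $\sum_iS(i)^\zeta$ has finite mean for every $\zeta>0$.

The likelihoods of $(3,1)$ and $(2,2)$ are positive, and their ratio is a constant multiple of $(2-\alpha)/(1-\alpha)$. This is a strictly increasing function of $\alpha$ alone. If $\alpha$ is not a.s. constant, the strict form of Chebyshev's inequality gives $Z^G((3,1))>Z^G((2,2))$.
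\end{proof}

We have not classified the monotone priors beyond the Gibbs priors and these mixtures. Nor have we described all the Gibbs priors for which the entropy estimator alone respects transfers. By Propositions \ref{main} and \ref{sharp}, for each $\alpha\in(0,1)$ some of them are not monotone.

\end{document}
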